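# The Regret Cost of Knowing the Oracle Revenue in Semiparametric Contextual Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret measures a seller against an oracle revenue that the seller never observes. We ask how much regret it costs to estimate this benchmark. We work with linear utility, binary feedback, strongly unimodal revenue, and an unknown $\beta$-Hölder noise tail with $\beta\ge2$. Up to logarithmic factors, the least worst-case regret compatible with root-mean-square error $\varepsilon$ is

$$
T^{\frac{2\beta-1}{4\beta-3}}+T^{-1}\varepsilon^{-\frac{2\beta^2-1}{\beta(\beta-1)}}+T^{-2}\varepsilon^{-\frac{2\beta+2}{\beta-1}},
$$

for every $\varepsilon$ down to the parametric rate. Parametric accuracy is therefore compatible with minimax regret, up to logarithms, exactly when $\beta\ge(3+\sqrt3)/2$. Above this threshold we obtain a confidence interval as short, to first order, as the one the oracle would form from its own average revenue. At $\beta=2$, parametric accuracy requires nearly linear regret, and the best accuracy at minimax regret is $T^{-13/30}$. The upper bound comes from a multilevel audit of a learned price map. The lower bound hides the oracle revenue in the correlation between two demand perturbations of different widths.

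## 1. Introduction

A low-regret pricing policy earns almost as much as an oracle that knows demand. It need not tell the seller how much the oracle earns. That number matters when a firm values a market or decides whether further price optimization is worthwhile.

We study its estimation in the valuation model

$$
v_t=u_t+\xi_t,\qquad u_t=\mathsf c_t^\top\theta_*,\qquad y_t=\mathbf 1\{v_t\ge p_t\}.
$$

The seller sees the context $\mathsf c_t$, posts $p_t$, and observes $y_t$. Both $\theta_*$ and the tail $g$ of $\xi_t$ are unknown. Expected revenue is $r(u,p)=p\,g(p-u)$, its maximizer $p^*(u)$ is the oracle price map, and our target is the *oracle revenue*

$$
V^*=\mathbb E\,r(u_t,p^*(u_t)).
$$

Fan, Han, Lv, Xu, and Zhou (2026) showed that under strong unimodality the minimax regret is $\widetilde\Theta(T^\alpha)$, where

$$
\alpha:=\frac{2\beta-1}{4\beta-3}.
$$

Since $\alpha>1/2$, the average revenue of any policy has a worst-case bias much larger than its standard error. Inference on $V^*$ must therefore account for the revenue that the learned prices lose.

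The difficulty is that a bump in $g$ of height $\varepsilon$ can have width as small as $\varepsilon^{1/\beta}$. To learn whether such bumps sit at the optimal prices, the seller must locate those prices to that precision for about $\varepsilon^{-2}$ customers. This can be much finer than the precision that minimizes regret.

### 1.1. Our contributions

**The regret–accuracy frontier.** Put $w=\varepsilon^{1/(\beta(\beta-1))}$ and

$$
\Psi(T,\varepsilon):=\frac{w^{1-2\beta}}{T\varepsilon^2}+\frac{w^{-4\beta}}{T^2\varepsilon^2}. \tag{1}
$$

We prove that the least regret compatible with error $\varepsilon$ is $\widetilde\Theta(T^\alpha+\Psi(T,\varepsilon))$.

The two terms of (1) have a simple interpretation. Price precision $\varepsilon^{1/\beta}$ calls for utility cells of width $w$. Each cell needs $w^{-2\beta}$ price experiments, which cost $w^{2-2\beta}$ in total. It takes $1/(Tw\varepsilon^2)$ cells to cover $\varepsilon^{-2}$ customers, which gives the first term. When a cell has too few customers, the seller must borrow others from a utility distance $w^{-2\beta}/T$. Mispricing $\varepsilon^{-2}$ customers by that amount gives the second term.

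**A smoothness threshold for free inference.** Let $\beta_c:=(3+\sqrt3)/2\approx2.366$. At parametric accuracy, each term of the frontier dominates on some range.

| Smoothness | Least regret for error $\widetilde O(T^{-1/2})$ |
|---|---|
| $2\le\beta\le1+\sqrt6/2$ | $\widetilde\Theta\big(T^{\frac{3-\beta}{\beta-1}}\big)$ |
| $1+\sqrt6/2\le\beta\le\beta_c$ | $\widetilde\Theta\big(T^{\frac{2\beta-1}{2\beta(\beta-1)}}\big)$ |
| $\beta\ge\beta_c$ | $\widetilde\Theta\big(T^{\frac{2\beta-1}{4\beta-3}}\big)$ |

For $\beta>\beta_c$, we also prove a central limit theorem at minimax regret. Its variance is that of the oracle's own revenue.

**An audit for arbitrary utility distributions.** Our policy, SPOT (*sampled price optimization and telescoping*), learns a price map and then estimates the map's loss. It reoptimizes prices at randomly sampled utilities, at a sequence of increasing precisions. The law of the utility may be discrete, continuous, or mixed.

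### 1.2. Related works

The closest work is Fan et al. (2026). We use their model, their regret lower bound, and the baseline of their hard family. Their rate extends the $T^{3/5}$ result of Wang and Chen (2025) for $\beta=2$. Chai et al. (2026) obtain faster regret rates under feature diversity, and Gong et al. (2026) treat multimodal revenue. These results concern regret rather than estimation of its benchmark.

Tradeoffs between regret and inference are known for other targets. Simchi-Levi and Wang (2023) study the causal effect of price. The recent preprint arXiv:2612.06557 treats, among other problems, the mean reward at a prescribed action in Hölder bandits. There the cost comes from sampling inferior actions. Our target is the value of the optimal actions, so a conflict with regret is less expected.

Inference on optimal values with finitely many actions is developed by Luedtke and van der Laan (2016) and Chambaz et al. (2017); see also Whitehouse et al. (2026). The usual argument needs the learned policy to lose $o(T^{-1/2})$ per period. Kong et al. (2020) and arXiv:2612.11476 study the sample complexity of optimal values in linear bandits. Belitser et al. (2012) estimate the maximum of a single smooth function at the parametric rate by two-stage sampling. To our knowledge, neither side of the frontier studied here was known.

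Several of our tools are classical. The telescoping sum is multilevel Monte Carlo (Giles 2008), applied to optimal values by Blanchet and Glynn (2015). Our final correction follows the quadratic and truncated cubic estimators of Bickel and Ritov (1988), Kerkyacharian and Picard (1996), and Robins et al. (2008). The lower bound combines moment matching (Lepski et al. 1999) with correlated perturbations (Robins et al. 2009). The new elements are the allocation of a limited supply of customers across scales, and an information bound in terms of regret for adaptive designs.

*Organization.* Section 2 states the model. Section 3 presents SPOT, and Section 4 derives the frontier. Section 5 discusses open questions. The appendices contain the remaining proofs.

*Notation.* Constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on the model class. So do the powers of the logarithm hidden in $\widetilde O$ and $\widetilde\Theta$.

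## 2. Problem formulation and assumptions

### 2.1. Pricing and estimation with binary feedback

Prices lie in $[0,1]$. The seller knows a closed interval $\mathcal U\subset[0,1]$ that contains the utilities.

**Assumption A (Linear utility).** The contexts are i.i.d. in a Euclidean unit ball of dimension at most $d$, and $\mathbb E[\mathsf c_t\mathsf c_t^\top]\succeq\lambda I$. The noises are i.i.d., have mean zero, and are independent of the contexts. Almost surely, $u_t\in\mathcal U$ and $v_t\in[0,1]$.

A policy $\pi$ has regret

$$
\mathrm{Regret}_\pi(T)=\mathbb E\sum_{t\le T}\big[r(u_t,p^*(u_t))-r(u_t,p_t)\big].
$$

After period $T$, it reports an estimate $\widehat V$ of $V^*$.

### 2.2. Smoothness and revenue curvature

**Assumption B (Smoothness).** The tail $g$ has $\lfloor\beta\rfloor$ continuous derivatives on $\mathbb R$, each bounded by $L$. For noninteger $\beta$, the last is $(\beta-\lfloor\beta\rfloor)$-Hölder with constant $L$.

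**Assumption C (Strong unimodality).** For every $u\in\mathcal U$, the maximizer $p^*(u)$ lies in $(0,1)$, and for all $p\in[0,1]$,

$$
\tfrac\sigma2|p-p^*(u)|^2\le r(u,p^*(u))-r(u,p)\le\tfrac L2|p-p^*(u)|^2 .
$$

Let $\mathfrak M$ be the class of such instances, for fixed and known $\beta\ge2$ and $d,\lambda,\sigma,L>0$. The frontier is

$$
\mathfrak R(T,\varepsilon):=\inf\Big\{\sup_{\mathfrak M}\mathrm{Regret}_\pi(T):\ \sup_{\mathfrak M}\mathbb E(\widehat V-V^*)^2\le\varepsilon^2\Big\},
$$

where the infimum is over pairs $(\pi,\widehat V)$.

We describe prices by their offsets from the utility. For $x\in\mathcal U$, write

$$
f_x(z)=(x+z)g(z),\qquad z^*(x)=p^*(x)-x,\qquad \Delta_x(z)=f_x(z^*(x))-f_x(z).
$$

**Lemma 1.** Let $x,u\in\mathcal U$ and $p\in[0,1]$.

1. The maps $p^*$ and $z^*$ are $O(1)$-Lipschitz.
2. Let $W\subset[-x,1-x]$ be a closed interval containing $z^*(x)$. If $\hat f$ is Lipschitz and $|\hat f'-f_x'|\le\zeta$ almost everywhere on $W$, then every maximizer of $\hat f$ on $W$ is within $2\zeta/\sigma$ of $z^*(x)$.
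3. $|\Delta_u(p-u)-\Delta_x(p-x)|\lesssim|x-u|\,\big(|x-u|+|p-p^*(x)|\big)$.

We also record a consequence of (1) and the inequality $4\beta-3\ge2\beta+1$:

$$
T\varepsilon^2\ge1\ \text{ and }\ w\ge T^{-1/(4\beta-3)}\quad\Longrightarrow\quad\Psi(T,\varepsilon)\le2T^\alpha. \tag{2}
$$

## 3. SPOT: learning and auditing a price map

SPOT takes a sample budget $n$ and an accuracy $\varepsilon$. Throughout this section, one of the following holds:

- **(i)** $n^{-1/2}\le\varepsilon\le n^{\alpha-1}$;
- **(ii)** $\beta>\beta_c$ and $\varepsilon=n^{-1/2}(\log n)^{-k}$ for a fixed $k>0$.

We take $n$ sufficiently large. In case (ii) this threshold may depend on $k$, but hidden constants and logarithmic powers do not.

Call an event *negligible* if its probability decays faster than every power of $n$, uniformly over $\mathfrak M$. The subroutine outputs and expected numbers of calls below are polynomially bounded. We therefore omit negligible failures from moment and regret bounds.

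### 3.1. Scales, pilot, and localization

With $w$ as in (1), let $\bar a$ be the median of $w^{\beta/2}$, $n^{-1/(2\beta+1)}$, and $w$. Define $a_0,a_1,h$ by rounding

$$
n^{-1/(4\beta-3)},\qquad \bar a,\qquad \max\{\bar a,\ \bar a^{-2\beta}/n\}
$$

down to powers of two. These are the resolution of the price map, the finest resolution of the audit, and the distance from which customers may be borrowed. They satisfy $a_1\le a_0$ and $a_1\le h\le1$.

A *level* is a power of two $a\in[a_1,1]$. Set

$$
H_a=a\vee h,\qquad \gamma_a=1\wedge(a/w)^\beta,\qquad \mu_a=\frac{a^{-2\beta}}{nH_a},\qquad \eta=(\varepsilon\wedge n^{-1/2})\,n^{(1-\alpha)/2}.
$$

The definitions give, at every level,

$$
\eta\le\sqrt\varepsilon\lesssim a^{\beta-1},\qquad \eta a_0^{\beta-1}\le\varepsilon,\qquad \mu_a\lesssim(a_1/a)^{2\beta},\qquad \gamma_a^2a^{1-2\beta}\le w^{1-2\beta}. \tag{3}
$$

If some level is smaller than $h$, then $\bar a=w$ and $h\le w^{-2\beta}/n$, so

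$$
h^2/\varepsilon^2\le\Psi(n,\varepsilon). \tag{4}
$$

**Stage 1.** Post $\lceil\eta^{-2}\log^3n\rceil$ uniform prices and compute the least-squares estimate $\hat\theta$ from the pairs $(\mathsf c_t,y_t)$, as in Fan, Guo, and Yu (2024). A later customer's *pilot index* $X$ is the projection of $\mathsf c^\top\hat\theta$ onto $\mathcal U$.

Under uniform prices, $\mathbb E[y_t\mid\mathsf c_t]=u_t$. Apply Hoeffding's inequality to the entries of the Gram matrix and of $\sum_t\mathsf c_t(y_t-u_t)$. Outside a negligible event, it gives $\|\hat\theta-\theta_*\|\le\eta$, and hence $|X-u|\le\eta$. We condition on such a pilot and write $P$ for the law of $X$.

To *query* an offset $z$ from an interval $D$, take the next customer with $X\in D$ and post $X+z$, clipped to $[0,1]$. Valuations are atomless and lie in $[0,1]$, so clipping does not change the outcome. The outcome has mean

$$
g_D(z):=\mathbb E[g(z+X-u)\mid X\in D].
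$$

This function satisfies Assumption B, and $|g_D-g|+|g_D'-g'|\lesssim\eta$. The query has regret $O(|z-z^*(X)|^2+\eta^2)$.

**Lemma 2 (Localization).** Let $a$ be a level, and let $I\subset D$ be intervals with $|I|=a$, $I\cap\mathcal U\ne\varnothing$, and $P(D)>0$. There is a procedure $\mathrm{Loc}(I,D)$ that makes a fixed number $\widetilde O(a^{-2\beta})$ of queries from $D$, at total regret $\widetilde O(a^{-2\beta}|D|^2)$. It returns a map $Z$ on $I\cap\mathcal U$ with $x+Z(x)\in[0,1]$. Outside a negligible event,

$$
\sup_{x\in I\cap\mathcal U}|Z(x)-z^*(x)|\lesssim a^{\beta-1}.
$$

### 3.2. The base map and its loss

Let $I_a(x)$ and $D_a(x)$ be the dyadic subintervals of $[0,1]$ that contain $x$ and have lengths $a$ and $H_a$.

**Stage 2.** Start $\mathrm{Loc}(I,I)$ on $I=[0,1]$. When a run finishes on an interval longer than $a_0$, start runs on its two halves. When it finishes on an interval of length $a_0$, use its output for later customers there. Stop after $\lceil n\log^{k_0}n\rceil$ periods, where $k_0$ is a large constant.

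Let $\widehat P$ be the empirical law of the pilot indices in this stage. Call $D$ *$a$-rich* if $n\widehat P(D)\ge a^{-2\beta}$. Define, with minima over levels,

$$
a^+(x)=\min\{a\ge a_0:I_a(x)\text{ is }a\text{-rich}\},\qquad
a^-(x)=\min\{a\ge a_1:D_a(x)\text{ is }a\text{-rich}\}.
$$

Both richness conditions persist as $a$ increases, and $a^-\le a^+$. The *base map* $\hat z(x)$ is the output at $x$ of the run on $I_{a^+(x)}(x)$. If that run has not finished, set $\hat z(x)=0$.

**Lemma 3.** Stage 2 has regret $\widetilde O(n^\alpha)$. Outside a negligible event:

1. $P(D)\asymp\widehat P(D)$ for every rich interval above, and $|\hat z(x)-z^*(x)|\lesssim a^+(x)^{\beta-1}$.
2. $\int a^+(x)^{2\beta-2}\,dP(x)\lesssim a_0^{2\beta-2}$.
3. $P(a^-=a)\lesssim\mu_a$ for every level $a>a_1$. This also holds for $a=a_1$ if $a_1>w^{\beta/2}$.

Condition now on Stage 2 as well. Let $\Lambda:=V^*-\mathbb E\,r(u,X+\hat z(X))$ be the loss of the base map. Lemmas 1 and 3 and (3) give

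$$
\eta\,\mathbb E\,a^+(X)^{\beta-1}\lesssim\varepsilon,\qquad
\Lambda=\mathbb E\Delta_X(\hat z(X))+O(\varepsilon),\qquad \Lambda\lesssim n^{\alpha-1}. \tag{5}
$$

For $a^-(x)\le a<a^+(x)$, let $Z_a$ be the output of a fresh run of $\mathrm{Loc}(I_a(x),D_a(x))$. For $a=a^+(x)$, let $Z_a=\hat z$. Telescoping gives the exact identity

$$
\mathbb E\Delta_X(\hat z(X))=\sum_{a<a_0\vee h}\Gamma_a+\sum_a\Gamma_a', \tag{6}
$$

where

$$
\begin{aligned}
\Gamma_a&=\mathbb E\Big[\mathbf 1\{a^-(X)\le a<a^+(X)\}\big(f_X(Z_a(X))-f_X(Z_{2a}(X))\big)\Big],\\
\Gamma_a'&=\mathbb E\Big[\mathbf 1\{a^-(X)=a\}\,\Delta_X(Z_a(X))\Big].
\end{aligned}
$$

Levels $a\ge a_0\vee h$ do not enter the first sum, because the two richness conditions coincide there.

### 3.3. Comparisons and terminal corrections

We estimate each term of (6) from independent replicates. Each replicate starts with a *test index* $x\sim P$, which is the pilot index of a fresh customer. The expected numbers of replicates for $\Gamma_a'$ and $\Gamma_a$ are

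$$
S_a'=\frac{M_a}{nH_a}\qquad\text{and}\qquad S_a=\frac{a^{4\beta-4}}{\varepsilon^2}+S_a',\qquad\text{where } M_a=\frac{\gamma_a^2}{\varepsilon^2}.
$$

Put $q=\lceil\beta\rceil-1$.

**Comparison replicate.** Return zero unless $a^-(x)\le a<a^+(x)$. Otherwise obtain $Z_a$ and $Z_{2a}$, and take

$$
m=\big\lceil\min\{M_a/S_a,\ n\widehat P(D_a(x))\}\big\rceil
$$

further customers from $D_a(x)$. For such a customer with pilot index $X$, put $\bar x=X$ if $a\ge h$, and $\bar x=x$ otherwise. Write $Z=Z_a(\bar x)$, $Z'=Z_{2a}(\bar x)$, and $b=a^{\beta-1}/\gamma_a$. Define nodes and weights for $0\le i\le q$ as follows.

- If $a\ge w$, use $z_0=Z'$ and $z_1=\dots=z_q=Z$, with weights $(\lambda_i)=(-1,1,0,\dots,0)$.
- If $a<w$, use $z_i=Z'+ib$ and $\lambda_i=\mathcal L_i(Z)-\mathcal L_i(Z')$, where $\mathcal L_i$ are the Lagrange basis polynomials of these nodes.

Choose $i$ uniformly, query $z_i$ on this customer, and record $(q+1)\lambda_i(\bar x+z_i)y$. Return the average of the $m$ records.

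**Lemma 4 (Comparison).** The output $Y$ satisfies $|\mathbb EY-\Gamma_a|\lesssim\varepsilon$ and $\mathbb EY^2\lesssim\varepsilon^2S_a$. The expected regret of its queries, multiplied by $S_a$, is $\widetilde O(n^{\alpha-1}\varepsilon^{-2}+\Psi(n,\varepsilon))$.

At level $a^-(x)$ we stop refining the price. The remaining loss is approximately the squared revenue slope divided by twice the curvature, and we estimate it directly.

**Terminal replicate.** Let $J=a^{2-\beta}\gamma_a$. Return zero if $a^-(x)\ne a$, if $J\le1$, or if $\beta>3$. Otherwise $2<\beta\le3$. Obtain $Z=Z_a(x)$, and put $D=D_a(x)$ and $f(z)=(x+z)g_D(z)$.

For each $i\ge0$ with $2^i\le J$, estimate $f$ at $Z$, $Z+2^{-i}a$, and $Z+2^{1-i}a$, using $\lceil a^{-2\beta}\rceil$ queries at each point. Let $\widehat G_i$ and $-\widehat C_i$ be the first and second derivatives at $Z$ of the interpolating quadratic. From four independent copies of these data, form respectively

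- $\bar c$, the projection of $\widehat C_0$ onto $[\sigma,L]$;
- $A_0=\widehat G_0$ and $A_i=\widehat G_i-\widehat G_{i-1}$;
- a second such sequence $(A_j')$;
- $Q_0=2\bar c-\widehat C_0$ and $Q_l=\widehat C_{l-1}-\widehat C_l$.

Return

$$
Y=\frac1{2\bar c^{\,2}}\sum_{2^{i+j+l}\le J}A_iA_j'Q_l. \tag{7}
$$

**Lemma 5 (Terminal correction).** The output satisfies $|\mathbb EY-\Gamma_a'|=\widetilde O(\varepsilon)$ and $\mathbb EY^2=\widetilde O(\varepsilon^2S_a')$. The expected regret of its queries, multiplied by $S_a'$, is $\widetilde O(\Psi(n,\varepsilon))$.

### 3.4. The SPOT guarantee

**Stage 3.** Process the terms of (6) one at a time. For each, let $S$ be the corresponding $S_a$ or $S_a'$.

1. Draw a $\mathrm{Poisson}(S)$ number of test indices.
2. Run their replicates in parallel, finishing any runs for $Z_{2a}$ first. Assign each arrival to the first replicate waiting for a customer from its interval.
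3. Price all customers not used for queries by the base map.
4. Estimate the term by the sum of the outputs divided by $S$.

Let $\widehat\Lambda$ be the sum of these estimates, clipped to $[0,1]$.

**Lemma 6 (Customer supply).** Outside a negligible event, Stage 3 finishes within a fixed deadline of $\widetilde O(n)$ periods.

If the deadline is missed, SPOT stops and sets $\widehat\Lambda=0$.

**Theorem 1.** SPOT uses $\widetilde O(n)$ periods and has regret

$$
\widetilde O\big(n^\alpha+n^{\alpha-1}\varepsilon^{-2}+\Psi(n,\varepsilon)\big).
$$

Its outputs satisfy $\mathbb E\Lambda\lesssim n^{\alpha-1}$ and $\mathbb E(\widehat\Lambda-\Lambda)^2=\widetilde O(\varepsilon^2)$.

*Proof.* By Lemma 6, we may analyze the replicates without the deadline. Successive customers in an interval are i.i.d. from the conditional law, and a replicate's number of queries is determined by its test index. Hence the replicates for each term are i.i.d. Their Poisson sum, divided by $S$, has mean $\mathbb EY$ and variance $\mathbb EY^2/S$.

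By Lemmas 4 and 5, each of the $O(\log n)$ terms in (6) is estimated with root-mean-square error $\widetilde O(\varepsilon)$. Together with (5), this proves the claims about $\Lambda$ and $\widehat\Lambda$.

Stage 1 has length and regret $\widetilde O(\eta^{-2})=\widetilde O(n^\alpha+n^{\alpha-1}\varepsilon^{-2})$, and this length is $o(n)$. Lemma 3 covers Stage 2. Lemmas 4 and 5 cover the queries in Stage 3. Its other customers cost $\widetilde O(n\Lambda)=\widetilde O(n^\alpha)$. ∎

## 4. The frontier and minimax optimality

### 4.1. Upper bound and confidence intervals

Take $n=\lfloor T/\log^{k_1}T\rfloor$, with $k_1$ large enough that SPOT ends within $T/\log T$ periods. Use the base map for all remaining periods. Report

$$
\widehat V=\overline R+\widehat\Lambda,
$$

where $\overline R$ is the average revenue in the last $T-\lceil T/\log T\rceil$ periods.

**Theorem 2 (Upper bound).**

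1. There is a constant $k_2$ such that, for large $T$ and all $\varepsilon\in[T^{-1/2}\log^{k_2}T,\,1]$,
$$
\mathfrak R(T,\varepsilon)=\widetilde O\big(T^\alpha+\Psi(T,\varepsilon)\big).
$$
2. If $\beta>\beta_c$, the policy can be tuned to have worst-case regret $\widetilde O(T^\alpha)$ and to satisfy, on every instance,
$$
\sqrt T(\widehat V-V^*)\Rightarrow N(0,\tau^2),\qquad \tau^2=\mathrm{Var}\big(p^*(u)\mathbf 1\{v\ge p^*(u)\}\big).
$$
The sample variance of the revenues used in $\overline R$ consistently estimates $\tau^2$.

*Proof.* Given the SPOT run, these revenues are i.i.d. in $[0,1]$ with mean $V^*-\Lambda$.

For part 1, run SPOT with accuracy $\varepsilon'=\min\{\varepsilon/\log^{k_3}T,\ n^{\alpha-1}\}$. Choose $k_3$ and then $k_2$ large. Case (i) holds, and Theorem 1 bounds the mean squared error by $O(1/T)+\widetilde O(\varepsilon'^2)\le\varepsilon^2$. The regret is $\widetilde O(T^\alpha+\Psi(n,\varepsilon'))$. If $\varepsilon'=n^{\alpha-1}$, then (2) gives $\Psi(n,\varepsilon')\le2n^\alpha$. Otherwise $\Psi(n,\varepsilon')=\widetilde O(\Psi(T,\varepsilon))$.

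For part 2, use case (ii), with $k$ large enough that $\mathbb E(\widehat\Lambda-\Lambda)^2=o(1/T)$. The condition $\beta>\beta_c$ is equivalent to $2\beta(\beta-1)>4\beta-3$. Thus (2) gives $\Psi(n,n^{-1/2})\le2n^\alpha$, and the regret is $\widetilde O(T^\alpha)$.

By Assumption C, the mean squared error of the base prices is at most $2\Lambda/\sigma$, which tends to zero in probability. The conditional variance of one revenue therefore tends to $\tau^2$. The Lindeberg theorem for bounded variables and Slutsky's lemma give the limit law. Boundedness also gives consistency of the sample variance. ∎

### 4.2. Matching lower bound

The hard family perturbs each utility cell at two scales. A wide perturbation either leaves the optimal price in place or moves it left or right. A narrow perturbation sits at the original optimum, so it raises the optimal revenue only if the price has not moved. The oracle revenue thus depends on the correlation between the two perturbations. Detecting that correlation requires learning about both in the same cells.

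**Theorem 3 (Lower bound).** Fix $\beta\ge2$. Suppose that $L$ is large enough and $\sigma,\lambda$ are small enough, depending only on $\beta$. For large $T$ and all $\varepsilon\in[T^{-1/2},1]$,

$$
\mathfrak R(T,\varepsilon)\gtrsim T^\alpha+\frac{\Psi(T,\varepsilon)}{\log^3T}.
$$

The proof is in Appendix C. Combining Theorems 2 and 3 and substituting for $w$ gives the main result.

**Corollary 1 (Frontier).** For a class as in Theorem 3, uniformly over $\varepsilon\in[T^{-1/2}\log^{k_2}T,\,1]$,

$$
\mathfrak R(T,\varepsilon)=\widetilde\Theta\Big(T^{\frac{2\beta-1}{4\beta-3}}+T^{-1}\varepsilon^{-\frac{2\beta^2-1}{\beta(\beta-1)}}+T^{-2}\varepsilon^{-\frac{2\beta+2}{\beta-1}}\Big).
$$

Comparing exponents at the smallest $\varepsilon$ gives the table in Section 1.1. At $\beta=2$, the frontier reduces to $\widetilde\Theta(T^{3/5}+T^{-2}\varepsilon^{-6})$.

## 5. Discussions

Learning to earn the oracle revenue and learning its value are compatible goals above a smoothness threshold. Below it they conflict by polynomial factors, and Corollary 1 determines the whole tradeoff up to logarithms.

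Three questions remain open. Our hard instances have discrete utilities, so the frontier may be lower under the feature diversity condition of Chai et al. (2026). SPOT uses $\beta$, and it is unclear how much of the frontier can be attained without knowing it. Finally, our logarithmic factors leave open whether the central limit theorem can hold at minimax regret when $\beta=\beta_c$.

## Appendix A. Proofs for Section 2

*Proof of Lemma 1.* The mixed derivative of $r$ is bounded, so for $p,p'\in[0,1]$,

$$
\big|[r(u,p)-r(u,p')]-[r(x,p)-r(x,p')]\big|\lesssim|u-x|\,|p-p'|. \tag{8}
$$

At $p=p^*(u)$ and $p'=p^*(x)$, the left side is at least $\sigma|p-p'|^2$. This proves part 1.

If $z$ maximizes $\hat f$ on $W$, then $\frac\sigma2|z-z^*(x)|^2\le\Delta_x(z)\le\zeta|z-z^*(x)|$. This proves part 2.

For part 3, note that $r(u,p^*(u))-r(u,p^*(x))=O(|u-x|^2)$, and apply (8) to the prices $p^*(x)$ and $p$. ∎

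## Appendix B. Proofs for Section 3

We use one interpolation fact. Let $\Pi f$ interpolate $f$ at $z_0+i\ell$, $0\le i\le q$, where $\ell\lesssim1$. Suppose that $f$ has bounded $\beta$-Hölder norm on a window of length $O(\ell)$ containing these nodes. On that window,

$$
|\mathcal L_i^{(j)}|\lesssim\ell^{-j},\qquad|(f-\Pi f)^{(j)}|\lesssim\ell^{\beta-j}\qquad(0\le j\le q). \tag{9}
$$

The first bound follows by scaling. The second follows by subtracting the degree-$q$ Taylor polynomial, which $\Pi$ reproduces.

### B.1. Proof of Lemma 2

Fix $x_0\in I\cap\mathcal U$. We maintain a center $z_0$ with $|z_0-z^*(x_0)|\le\ell$, starting from $z_0=0$ and $\ell=1$.

Cover $[z_0-\ell,z_0+\ell]$ by a grid of mesh $c\ell$, and query each point $\lceil\ell^{-4}\log^2n\rceil$ times. Outside a negligible event, all empirical means are within $c^2\ell^2$ of $g_D$. Their piecewise linear interpolant then satisfies

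$$
|\hat g-g|+|\hat g'-g'|\lesssim c\ell+\eta .
$$

Maximize $(x_0+z)\hat g(z)$ over the offsets in this window with $x_0+z\in[0,1]$. Since $\eta\lesssim a$, Lemma 1 places the maximizer within $\ell/2$ of $z^*(x_0)$, provided that $c$ is a small constant and $\ell\ge Ca$ for a large constant $C$. Recenter, halve $\ell$, and repeat while $\ell\ge Ca$.

Now $|z_0-z^*(x)|\le C'a$ for all $x\in I\cap\mathcal U$. Query each point $z_0+ia$, $0\le i\le q$, exactly $\lceil a^{-2\beta}\log^2n\rceil$ times. Outside a negligible event, the empirical errors are at most $a^\beta$. By (9) and (3), the polynomial interpolant satisfies $|\hat g-g|+|\hat g'-g'|\lesssim a^{\beta-1}$ on $|z-z_0|\le C'a$. Let $Z(x)$ maximize $(x+z)\hat g(z)$ there, subject to $x+z\in[0,1]$. Lemma 1 gives the stated accuracy.

The regret is $\widetilde O\big(\sum_\ell\ell^{-4}(\ell+|D|)^2+a^{-2\beta}|D|^2\big)$. Since $\beta\ge2$, both this bound and the number of queries have the stated orders. ∎

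### B.2. Proof of Lemma 3

By Lemma 2, the regret is

$$
\widetilde O\Big(\sum_{a\ge a_0}a^{-1}a^{2-2\beta}+na_0^{2\beta-2}\Big)=\widetilde O(n^\alpha).
$$

Outside a negligible event, Bernstein's inequality gives

$$
\widehat P(D)\le2P(D)+\tfrac1{4n},\qquad P(D)\le2\widehat P(D)+\tfrac1{4n}
$$

for all dyadic intervals of length at least $a_1$. Thus rich intervals have $P(D)\asymp\widehat P(D)$. An interval that is not $a$-rich has $P(D)\le3a^{-2\beta}/n$.

Let $I$ be $a$-rich and have length $a\ge a_0$. Each of its $O(\log n)$ ancestors is rich at its own length. Each corresponding run therefore receives its queries within $\widetilde O(n)$ periods of starting, outside a negligible event. For large $k_0$, the run on $I$ finishes. Lemma 2 gives part 1.

If $a^+(x)=a>a_0$, then $I_{a/2}(x)$ is not $(a/2)$-rich. Counting intervals gives $P(a^+=a)\lesssim a^{-2\beta-1}/n$. Hence the integral in part 2 is

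$$
O(a_0^{2\beta-2}+a_0^{-3}/n)=O(a_0^{2\beta-2}).
$$

The same count with $D_{a/2}$ proves part 3 for $a>a_1$. If $a_1>w^{\beta/2}$, then $\bar a\le n^{-1/(2\beta+1)}$. In that case $\mu_{a_1}\asymp1$, which proves the remaining claim. ∎

### B.3. Proof of Lemma 4

*Mean.* Lemmas 2 and 3 give $|Z-Z'|\lesssim a^{\beta-1}\le b$. Also $b\lesssim a$, because $a\gtrsim w^{\beta/2}$. By (9), $|\lambda_i|\lesssim\gamma_a$.

Given the two maps and the customer's context, a record has mean $\sum_i\lambda_i\tilde f(z_i)$, where $\tilde f(z)=(\bar x+z)g(z+X-u)$. If $a\ge w$, this equals $\tilde f(Z)-\tilde f(Z')$. If $a<w$, then (9) shows that it differs from that value by

$$
O(a^{\beta-1}b^{\beta-1})=O(w^{\beta(\beta-1)})=O(\varepsilon).
$$

Since $|\tilde f'-f_{\bar x}'|\lesssim\eta$, the conditional mean is

$$
f_{\bar x}(Z)-f_{\bar x}(Z')+O(\varepsilon+\eta a^{\beta-1}). \tag{10}
$$

The condition $a^-(x)\le a<a^+(x)$, and the choice of runs defining the two maps, depend on $x$ only through $I_a(x)$. If $a\ge h$, then $D_a(x)=I_a(x)$. So $\bar x$ and $x$ have the same law given this interval and the maps. If $a<h$, they are equal. In both cases, the main term of (10) averages to $\Gamma_a$. The error averages to $O(\varepsilon)$ by (5), since $a<a^+(x)$.

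*Second moment.* By (3), expression (10) is $O(a^{2\beta-2})$. The records are conditionally independent and are $O(\gamma_a)$. There are at most $1/H_a$ possible intervals $D_a(x)$, so Lemma 3 gives

$$
\mathbb EY^2\lesssim a^{4\beta-4}+\gamma_a^2\Big(\frac{S_a}{M_a}+\frac1{nH_a}\Big)\lesssim\varepsilon^2S_a .
$$

*Regret.* We have

$$
S_aa^{-2\beta}=\varepsilon^{-2}a^{2\beta-4}+M_a\mu_a,\qquad S_am\le M_a+S_a. \tag{11}
$$

If $a<h$, both quantities are $O(\varepsilon^{-2})$. The regret times $S_a$ is then $\widetilde O(h^2/\varepsilon^2)$, and (4) applies.

If $a\ge h$, then $a<a_0$, and each of the $m$ customers is priced within $O(b)$ of the optimum. The regret times $S_a$ is

$$
\widetilde O\big(S_aa^{2-2\beta}+M_ab^2\big)
=\widetilde O\Big(\frac{a^{2\beta-2}}{\varepsilon^2}+\frac{\gamma_a^2a^{1-2\beta}}{n\varepsilon^2}\Big).
$$

Now use $a^{2\beta-2}\le n^{\alpha-1}$ and (3). ∎

### B.4. Proof of Lemma 5

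Lemma 3 and (3) give, at all levels,

$$
P(a^-=a)\lesssim(a_1/a)^{2\beta}. \tag{12}
$$

If $\beta>3$, then $4\beta-4>2\beta+1$, so $\bar a=w^{\beta/2}$. Thus $\Gamma_a'\lesssim a_1^{2\beta-2}\le\varepsilon$, and the zero output suffices.

Assume from now on that $\beta\le3$. Condition on a test index with $a^-(x)=a$, and on $Z=Z_a(x)$. Write $s=a^{\beta-1}$, and note the identities

$$
s^2J=a^\beta\gamma_a,\qquad s^2J^{1-\beta}=(a\vee w)^{\beta(\beta-1)},\qquad a^{\beta-2}J=\gamma_a\le1. \tag{13}
$$

We claim that the conditional moments satisfy

$$
|\mathbb EY-\Delta_x(Z)|=\widetilde O\big((a\vee w)^{\beta(\beta-1)}+\eta s\big),\qquad \|Y\|_2=\widetilde O(a^\beta\gamma_a). \tag{14}
$$

If $J\le1$, this follows from $Y=0$ and $\Delta_x(Z)\lesssim s^2$. Suppose that $J>1$, so $\beta>2$.

*Step 1: expansion of the loss.* Put $G=f'(Z)$, $C=-f''(Z)$, and $c_*=-f_x''(z^*(x))\in[\sigma,L]$. Since $|Z-z^*(x)|+\eta\lesssim s$, Taylor's theorem gives

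$$
|G|\lesssim s,\qquad |C-c_*|\lesssim s^{\beta-2},\qquad \Delta_x(Z)=\frac{G^2}{2c_*}+O(s^\beta+\eta s).
$$

By (9), $\widehat G_i$ and $\widehat C_i$ estimate $G$ and $C$ with biases $O((2^{-i}a)^{\beta-1})$ and $O((2^{-i}a)^{\beta-2})$. Their standard deviations are $O(2^is)$ and $O(4^ia^{\beta-2})$. In particular, $\mathbb E(\bar c-c_*)^2\lesssim a^{2\beta-4}$.

Use the identity

$$
\frac1{c_*}=\frac{2\bar c-c_*}{\bar c^{\,2}}+\frac{(\bar c-c_*)^2}{\bar c^{\,2}c_*}.
$$

For $2\le\beta\le3$ we have $4\beta-6\ge\beta(\beta-1)$, so $s^2a^{2\beta-4}\le s^\beta$. It follows that

$$
\Delta_x(Z)=\mathbb E\,\frac{G^2(2\bar c-C)}{2\bar c^{\,2}}+O(s^\beta+\eta s). \tag{15}
$$

*Step 2: truncation.* Condition on $\bar c$. The three sequences in (7) are independent. For the analysis, extend them to all indices. Their means sum to $G$, $G$, and $2\bar c-C$. Moreover, $\|Q_0\|_2\lesssim1$, and for $i\ge0$ and $l\ge1$,

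$$
\begin{aligned}
|\mathbb EA_i|&\lesssim s2^{-i(\beta-1)},& \|A_i\|_2&\lesssim s2^i,\\
|\mathbb EQ_l|&\lesssim a^{\beta-2}2^{-l(\beta-2)},\qquad& \|Q_l\|_2&\lesssim a^{\beta-2}4^l.
\end{aligned}
$$

The omitted triples with $l=0$ contribute $\widetilde O(s^2J^{1-\beta})$ to the mean. Those with $l\ge1$ contribute at most a constant times

$$
s^2a^{\beta-2}\sum_{2^{i+j+l}>J}2^{-(\beta-2)(i+j+l)}2^{-i-j}\lesssim s^2a^{\beta-2}J^{2-\beta}\le s^2J^{1-\beta}.
$$

For a retained triple, $2^l\le J$, so (13) gives $\|Q_l\|_2\lesssim2^l$. Each of the $O(\log^3n)$ retained products therefore has $L_2$ norm $O(s^2J)$. Together with (13) and (15), this proves (14).

*Step 3: averaging over the test index.* If $a\le w$, the first bias term in (14) equals $\varepsilon$. If $a>w$, then (12) and $\beta\le3$ bound its contribution by a constant times

$$
(w/a)^{2\beta}a^{\beta(\beta-1)}\le\varepsilon.
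$$

The term $\eta s$ is covered by (5).

If $a\le w^{\beta/2}$, then $J\le1$ and $Y=0$. Otherwise part 3 of Lemma 3 applies, and

$$
\mathbb EY^2=\widetilde O(\mu_aa^{2\beta}\gamma_a^2)=\widetilde O(\varepsilon^2S_a').
$$

Finally, the regret times $S_a'$ is $\widetilde O(S_a'a^{-2\beta}H_a^2)=\widetilde O(M_a\mu_aH_a^2)$. This is $\widetilde O(\Psi(n,\varepsilon))$, by (4) if $a<h$ and by (3) if $a\ge h$. ∎

### B.5. Proof of Lemma 6

We first check that

$$
S_aa^{-2\beta}+M_a\lesssim n\quad(a<a_0\vee h),\qquad S_a'a^{-2\beta}=M_a\mu_a\lesssim n\quad(\text{all }a). \tag{16}
$$

In case (i), this follows from (11) and $\varepsilon^{-2}\le n$.

In case (ii), $a_0/w\le n^{-c}$ for some $c>0$, and $h=a_1\le a_0$. For $a<a_0$, both $\gamma_a$ and $a^{2\beta-4}$ are polynomially small. At every level, so is $\gamma_a^2\mu_a\lesssim(a_1/w)^{2\beta}$. Since $\varepsilon^{-2}=n\log^{2k}n$, (16) follows for large $n$.

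By (16), drawing the test indices takes $\widetilde O(n)$ periods. Outside a negligible event, any interval $D$ used for queries contains $\widetilde O(1+SP(D))$ test indices. Each requests $\widetilde O(a^{-2\beta}+m)$ customers, where $m=0$ for terminal replicates. Richness gives $a^{-2\beta}+m\lesssim nP(D)$. Using (11) and (16), the total request from $D$ is $\widetilde O(nP(D))$.

The intervals served at the same time are disjoint or equal, and each has $nP(D)\gtrsim1$. By Chernoff's bound, all requests are met within $\widetilde O(n)$ periods outside a negligible event. There are $O(\log n)$ terms to process. ∎

## Appendix C. Proof of the lower bound in Section 4.2

### C.1. The hard family

We use the baseline of Fan et al. (2026, Appendix E). Let $B=31/32$. They construct a smooth tail $g_0$ of a law on $[0,B]$, with $g_0(z)=1-z/B$ on $[1/8,7/8]$. For $x\in[0,1/32]$, the revenue $pg_0(p-x)$ is quadratic on $I=[3/8,19/32]$ and has maximizer $(B+x)/2$. Outside $I$, it is below its maximum by a fixed positive gap.

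Add to $g_0$ any function supported in $[3/8,5/8]$ with integral zero and sufficiently small $\beta$-Hölder norm. The result $g$ is a tail with the same mean $m_0$. Revenue remains uniformly strongly concave on $I$, its maximizer stays in the interior of $I$, and the outside gap persists.

Take the scalar context $\mathsf c=m_0+x$, set $\theta_*=1$ and $\mathcal U=[m_0,m_0+1/32]$, and center the noise. This gives an instance of $\mathfrak M$ for the constants allowed in Theorem 3. We work in the coordinate $x$, in which revenue is $pg(p-x)$.

Fix a pair $(\pi,\widehat V)$ with worst-case mean squared error at most $\varepsilon^2$ and worst-case regret $R$. Theorem 2 of Fan et al. (2026) shows that, for large $T$, every policy has regret at least $c_\beta T^\alpha$ on an instance of this form with i.i.d. grid contexts. Hence

$$
R\gtrsim T^\alpha. \tag{17}
$$

In this appendix, set $w=(C_1\varepsilon)^{1/(\beta(\beta-1))}$ for a large constant $C_1$. This changes (1) only by constant factors. By (2) and (17), we may assume that

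$$
w<T^{-1/(4\beta-3)}. \tag{18}
$$

Since $\varepsilon\ge T^{-1/2}$, this forces $\beta<\beta_c$. Also $w\ge T^{-1/4}$.

Let $K=\lfloor1/(64w)\rfloor$, and let $x$ be uniform on the points $x_j=2jw$, $1\le j\le K$. The baseline optimal offsets and prices are $z_j=B/2-jw$ and $p_j^0=B/2+jw$.

Choose a smooth odd function $\varphi$ supported in $[-1/2,1/2]$, with $\varphi(t)=t$ on $[-1/4,1/4]$. Choose a smooth function $\psi$ supported in $[-1,1]$, with $\psi(0)=1$ and integral zero. Put $\delta=\kappa w^{\beta-1}/10$. For $\omega_j\in\{-1,0,1\}$ and $\zeta_j\in\{-1,1\}$, define

$$
g(z)=g_0(z)+\kappa\sum_{j=1}^K\left[\omega_jw^\beta\varphi\Big(\frac{z-z_j}w\Big)+\mathbf 1\{\zeta_j=1\}\,\delta^\beta\psi\Big(\frac{z-z_j}\delta\Big)\right].
$$

Within each family, the supports do not overlap. The perturbation therefore has Hölder norm $O(\kappa)$. Fix $\kappa$ small, independently of $C_1$, so that all these instances lie in $\mathfrak M$.

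### C.2. Two priors with separated oracle revenues

Without the narrow bump, the revenue of type $j$ at price $p_j^0+t$, for $|t|\le w/4$, is

$$
\frac{(p_j^0)^2}{B}+p_j^0st-\Big(\frac1B-s\Big)t^2,\qquad s=\omega_j\kappa w^{\beta-1}.
$$

If $\omega_j\ne0$, its maximizer has $|s|/5\le|t|\le|s|/3$. This point lies outside the support of the narrow bump. By strict concavity, it remains optimal when that bump is added. If $\omega_j=0$, the maximizer has $|t|\le\delta$, and the narrow bump raises the optimal revenue by at least $p_j^0\kappa\delta^\beta$.

Thus the optimal revenue of type $j$ depends only on $(\omega_j,\zeta_j)$. It is within $O(w^{2\beta-2})$ of its baseline value, and the optimal price is within $O(w^{\beta-1})$ of $p_j^0$.

Let $\chi_j=1$ if $\omega_j=0$, and $\chi_j=-1$ otherwise. Under the prior $\nu_0$, all $\omega_j$ and $\zeta_j$ are independent. Each $\zeta_j$ is uniform, and $\omega_j=-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Define $\nu_1$ by

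$$
\frac{d\nu_1}{d\nu_0}=\prod_j\Big(1+\frac{\chi_j\zeta_j}2\Big).
$$

This preserves the law of $\omega_j$ and raises the probability of $\{\omega_j=0,\zeta_j=1\}$ by $1/8$. The prior means of $V^*$ therefore differ by at least $c\,w^{\beta(\beta-1)}$. Choose $C_1$ so that this gap exceeds $20\varepsilon$.

Cells are independent under each prior. The prior standard deviation of $V^*$ is thus $O(w^{2\beta-3/2})$. This is $o(\varepsilon)$, because $\beta<\beta_c$ implies $2\beta-3/2>\beta(\beta-1)$. By Chebyshev's inequality, thresholding $\widehat V$ midway between the prior means gives a test with both error probabilities at most $1/4$.

### C.3. Information about the correlation

We enlarge the transcript to separate the two perturbations. Let $i_t$ be the type in period $t$, and put $Z_t=p_t-x_{i_t}$. Say that period $t$ *probes* cell $j$ if $Z_t\in[z_j-w/2,z_j+w/2)$. In such a period, set

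$$
d_t=2\kappa w^\beta\varphi\Big(\frac{Z_t-z_j}w\Big),\qquad d_t'=2\kappa\delta^\beta\psi\Big(\frac{Z_t-z_j}\delta\Big),\qquad q_t=g_0(Z_t).
$$

Record two conditionally independent bits $b_t,b_t'$ with means $q_t+\omega_jd_t$ and $q_t+\mathbf 1\{\zeta_j=1\}d_t'$. All these means lie in $[1/3,2/3]$. Let $y_t$ be one of the two bits, chosen by a fair coin. This reproduces the original experiment. Periods that probe no cell carry no information about the parameters.

Let $\mathbb P_0,\mathbb P_1$ be the laws of the enlarged transcript under the two priors. The test above and Pinsker's inequality give

$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\ge\tfrac12. \tag{19}
$$

For any adaptive policy, the likelihood is proportional to a product $\prod_jA_j(\omega_j)B_j(\zeta_j)$. Under $\mathbb P_0$, all $2K$ parameters are therefore independent given the transcript. Write $\bar\chi_j,\bar\zeta_j$ for the posterior means of $\chi_j,\zeta_j$. Then

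$$
\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_j\Big(1+\frac{\bar\chi_j\bar\zeta_j}2\Big),\qquad \mathbb E_0[\bar\chi_j\bar\zeta_j]=\mathbb E_0[\chi_j\zeta_j]=0.
$$

Since $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$,

$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le\frac14\sum_j\mathbb E_0[\bar\chi_j^2\bar\zeta_j^2]. \tag{20}
$$

Let $N_j$ count the periods that probe cell $j$. Summing over these periods, define

$$
\rho_j=\sum d_t^2,\qquad U_j=\sum\frac{d_t(b_t-q_t)}{q_t(1-q_t)}.
$$

Expanding the logarithm gives $\log(A_j(\pm1)/A_j(0))=\pm U_j+O(\rho_j)$. The posterior odds of $\chi_j=-1$ are thus $e^{O(\rho_j)}\cosh U_j$, so

$$
|\bar\chi_j|\lesssim1\wedge(\rho_j+U_j^2).
$$

Given the parameters, $U_j$ is a martingale sum plus a drift of size $O(\rho_j)$. Its increments have predictable bounds $O(|d_t|)$. Apply Hoeffding's exponential supermartingale, with a union bound over dyadic ranges of $\rho_j+T^{-2}$. With probability at least $1-T^{-3}$,

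$$
|U_j|\lesssim\rho_j+\sqrt{(\rho_j+T^{-2})\log T}.
$$

Consequently, $|\bar\chi_j|\lesssim\big((\rho_j\wedge1)+T^{-2}\big)\log T$.

For the second bits, $\sum d_t'^2\lesssim N_j\varepsilon^2$ and $|\bar\zeta_j|\le1\wedge|\log(B_j(1)/B_j(-1))|$. The same martingale bound gives $\bar\zeta_j^2\lesssim(N_j\varepsilon^2+T^{-2})\log T$ with probability at least $1-T^{-3}$. Hence, with probability $1-O(T^{-2})$, for all $j$,

$$
\bar\chi_j^2\bar\zeta_j^2\lesssim\big(\varepsilon^2N_j(\rho_j\wedge1)^2+T^{-2}\big)\log^3T. \tag{21}
$$

### C.4. Charging information to regret

Let $W_j=\sum(Z_t-z_{i_t})^2$, again summed over the periods that probe cell $j$. In these periods, $z_j$ is a nearest grid offset to $Z_t$, and $|d_t|\lesssim w^{\beta-1}|Z_t-z_j|$. Therefore

$$
\rho_j\lesssim w^{2\beta-2}W_j,\qquad \rho_j\lesssim N_jw^{2\beta}. \tag{22}
$$

By Chernoff's bound, with probability $1-O(T^{-2})$, every type arrives at most $C_2Tw$ times. We claim that on this event,

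$$
N_j(\rho_j\wedge1)^2\lesssim W_j\min\{Tw^{2\beta-1},\ T^2w^{4\beta}\}. \tag{23}
$$

*Case A: $N_j\le6C_2Tw$.* By (22),

$$
N_j(\rho_j\wedge1)^2\lesssim Tw\cdot w^{2\beta-2}W_j\cdot(1\wedge Tw^{2\beta+1}),
$$

which is (23).

*Case B: $N_j>6C_2Tw$.* Put $k=\lfloor N_j/(6C_2Tw)\rfloor\ge1$. Types within $k$ grid steps of $j$ supply at most $N_j/2$ probes. Every other probe has $|Z_t-z_{i_t}|\ge kw\gtrsim N_j/T$. Hence $W_j\gtrsim N_j^3/T^2$, and so

$$
N_j\rho_j^2\lesssim T^2w^{4\beta}W_j,\qquad N_j\lesssim w^{-2}W_j.
$$

Both right sides bound $N_j(\rho_j\wedge1)^2$ up to constants. So does their geometric mean, $Tw^{2\beta-1}W_j$. This proves (23).

Assumption C, (18), and (17) give

$$
\mathbb E_0\sum_jW_j\le\mathbb E_0\sum_t(p_t-p_{i_t}^0)^2\lesssim R+Tw^{2\beta-2}\lesssim R.
$$

The exceptional events contribute $O(KT^{-2})=o(1)$ to (20). Combining (19)–(23) yields

$$
\tfrac12\le C\varepsilon^2\min\{Tw^{2\beta-1},\ T^2w^{4\beta}\}\,R\log^3T+o(1).
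$$

Thus $R\gtrsim\Psi(T,\varepsilon)/\log^3T$. Together with (17), this proves Theorem 3. ∎
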